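# Polynomial-Time Estimation of Transduced Transformer Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A transduced language model (TLM) is obtained by passing the samples of a source language model through a functional finite-state transducer. Its prefix probabilities are sums over exponentially many source strings. Prior work estimates them without bias by pruning a beam at random, but does not bound the beam size that accuracy requires. We prove that a polynomial beam suffices when the source is any fixed softmax transformer and the target is drawn from the TLM. The result holds for every functional transducer, uses only next-symbol queries, and has an exponent that depends on the source alone. For deterministic transducers, it applies to the existing algorithm run with a negatively correlated draw. It yields polynomial-time surprisal estimation and posterior sampling. The proof rests on the fact that one distant symbol moves a transformer's $j$th prediction by roughly $1/j$. We show that this rate is the exact threshold: sources with sensitivity $c(j)/j$, for nondecreasing $c$, admit a polynomial-query estimator if and only if $c$ is bounded. For arbitrary targets, even bounded $c$ forces exponentially many queries. Finally, we give a statistic that measures the estimator's error within a factor of two for any source, without ground truth.

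## 1 Introduction

Users of a language model often need probabilities over units other than the ones it generates, such as words instead of tokens or amino acids instead of nucleotides. Snæbjarnarson et al. (2026a) obtain them from a *transduced language model* (TLM), the image of a source model under a finite-state transducer. Sampling from a TLM is easy. Scoring a target prefix requires a sum over all source strings that could have produced it.

Snæbjarnarson et al. (2026b) estimate this sum with a beam that is pruned by sampling without replacement. They ask for an estimator that is unbiased, has low variance, and is affordable. They prove unbiasedness and almost-sure halting, and they study accuracy and cost experimentally. For GPT-2 on long targets there is no ground truth, and the evidence for accuracy is that the estimates level off as the beam grows.

Whether a small beam can be accurate is a question about the source. A transformer attends to its whole history, including everything the transducer has erased. A prefix that looks negligible when it is pruned might therefore be the only good explanation of what follows. If so, the estimator is still unbiased, but almost every run is far too low and repeated runs agree with one another. Existing guarantees exclude this by assumption (Golowich et al., 2026) or replace the source by a hidden Markov model (Sun and Meel, 2026).

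This work proves that, for transformers, a polynomial beam overcomes the problem on the targets that the model generates. Let $Z(y)$ be the probability of the target prefix $y$. For every fixed softmax transformer and every functional transducer, we obtain

$$\sum_{|y|=T}\mathbb E\,\bigl|\hat Z(y)-Z(y)\bigr|\le\varepsilon$$

with a beam that is polynomial in the source length, the target length, the size of the transducer, and $1/\varepsilon$ (Theorem 3.5). The main step is a polynomial tail bound on the factor by which the future can promote a prefix (Theorem 3.4). It holds however large the network's weights are.

Two lower bounds mark the limits of the result. If a symbol's influence on the $j$th prediction may exceed $1/j$ by any factor tending to infinity, no algorithm achieves polynomial query complexity (Theorem 4.1). If the target is chosen adversarially, influence $O(1/j)$ already forces exponentially many queries (Proposition 4.2).

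The guarantee is asymptotic. The exponent supplied by the proof would be enormous for a trained network, and natural text is not a sample from the model. To address the first point, Proposition 3.7 shows how to measure the beam size that a given source actually needs.

## 2 Background

### 2.1 Language Models

Let $\mathcal X$ be an alphabet with at least two symbols. A **source** is a family of next-symbol distributions $p(\cdot\mid x)$ on $\mathcal X$, run for $N$ steps to produce $X\in\mathcal X^N$. We write $P$ for the law of $X$, $P(x)$ for the probability of the prefix $x$, and $P(z\mid x)=P(xz)/P(x)$. A **query** returns $p(\cdot\mid x)$ for one prefix $x$.

The end-of-sequence symbol is either masked or treated as an ordinary symbol. A transducer that ignores everything after its first occurrence recovers the usual convention, truncated at length $N$.

### 2.2 Transduced Language Models

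A **transducer** has a finite state set $\mathsf S$. Each arc reads one source symbol and emits a word over $\mathcal Y$, and each accepting state emits a final word. We assume that it computes a total function $f\colon\mathcal X^*\to\mathcal Y^*$ and that every state lies on an accepting path. It is **deterministic** if it has one initial state and one arc per state and symbol.

Because $f$ is a function, all runs that read $x$ from an initial state to $q$ emit the same word $o(x,q)$. Likewise, all accepting runs that read $z$ from $q$ emit the same word.

The **precover** of $y\in\mathcal Y^T$ is the set of strings $x$ with $y\preceq f(x)$, where $\preceq$ is the prefix order. The estimand is $Z(y)=\Pr[y\preceq f(X)]$. A source prefix is **live** for $y$ if some extension lies in the precover, and a **cylinder** for $y$ if every extension does.

### 2.3 Stochastic Pruning

A **particle** is a prefix with a positive weight. A **prune** with budget $M$ leaves a pool of at most $M$ particles unchanged. Otherwise it keeps particle $v$ with probability $\pi_v=\min(1,cw_v)$, where $c$ solves $\sum_v\pi_v=M$, and divides each survivor's weight by $\pi_v$ (Fearnhead and Clifford, 2003).

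We require the survival indicators to have nonpositive pairwise covariances. The linear-time draw of Srinivasan (2001) has this property and keeps exactly $M$ particles. Independent coin flips have it too, and keep $M$ particles on average. The systematic draw implemented by Snæbjarnarson et al. (2026b) need not have it and is not covered here.

Their algorithm, `beam_swor` with the live twist, makes one call for each target position $t$. Call $t$ starts from the particles that are cylinders for $y_{<t}$ and repeats three steps:

1. Set aside the cylinders for $y_{\le t}$ and the complete strings in its precover.
2. Extend every other incomplete particle by all symbols that keep it live, multiplying weights by $p(a\mid x)$.
3. Prune the children.

Complete strings set aside earlier are kept while they remain in the precover. The estimate $\hat Z(y)$ is the total weight set aside at the end of call $T$.

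## 3 Polynomial-Time Estimation of Transduced Language Models

We measure accuracy at length $T\ge1$ by

$$\operatorname{err}(M)=\sum_{y\in\mathcal Y^T}\mathbb E\,\bigl|\hat Z(y)-Z(y)\bigr|.$$

This is the expected relative error $\mathbb E|\hat Z/Z-1|$, with each target weighted by its probability. Since typical targets are exponentially unlikely, making it small requires multiplicative accuracy on exponentially small quantities.

We first isolate the property of transformers that we use (§3.1). We then reduce the error of a beam to the mass of its undervalued prefixes (§3.2), bound how often such prefixes arise (§3.3), and combine the two (§3.4).

### 3.1 Diffuse Sources

For $1\le i\le j$, let $g(i,j)=\frac1j\,(j/i)^{1/4}$.

**Definition 3.1.** A source is **diffuse**, with parameters $\gamma>0$, $\rho\in(0,1)$ and $C\ge1$, if every $p(a\mid x)$ is at least $\gamma$ and

$$\bigl|\log p(a\mid x)-\log p(a\mid x')\bigr|\le C\bigl(\rho^{\,j-i}+g(i,j)\bigr)\tag{1}$$

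whenever $x,x'\in\mathcal X^{j-1}$ differ only at position $i$.

The first term allows strong dependence on recent symbols. The second allows the distant past, taken together, to change every prediction by a large factor. A diffuse source therefore need not forget its beginning.

**Lemma 3.2 (Transformers are diffuse).** *Fix a causal transformer of finite depth, evaluated in real arithmetic, with a softmax output layer. Suppose that*

1. *its token and position embeddings are bounded,*
2. *its feed-forward and normalization maps are Lipschitz on bounded sets, and*
3. *each head applies softmax to dot-product scores, possibly rotary, plus a bounded positional bias, a sliding-window mask, or a penalty linear in distance.*

*Then it is diffuse, with parameters independent of $N$.*

*Proof.* See App. A. ∎

Layer normalization with its usual positive stabilizer satisfies the second condition. Hard attention and scores rescaled with the context length are excluded.

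### 3.2 Beam Summing by Transducer State

A nondeterministic transducer may postpone its first output decision until the end of the input. Then `beam_swor` prunes without any guidance from the target. The following variant, `state_beam`, avoids this. Fix an order on $\mathsf S$.

1. Start with a particle of weight one at the empty prefix and each initial state.
2. Repeat $N$ times:
   - For each particle $(x,q)$ of weight $w$ and each arc from $q$ to $q'$ reading $a$, form the child $(xa,q')$ with weight $w\,p(a\mid x)$.
   - Keep the child only if $q$ is the least state reached by $x$ with an $a$-arc to $q'$, and $o(xa,q')$ agrees with $y$ on their common length.
   - Partition the children by their state and their output truncated to $T$ symbols. Prune each part separately with budget $M$.
3. Return the total weight of the particles $(x,q)$ for which $y\preceq f(x)$ and $q$ is the least accepting state reached by $x$.

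For a fixed target, both algorithms explore a forest. Its nodes are prefixes for `beam_swor` and pairs $(x,q)$ for `state_beam`. Each length-$N$ string in the precover labels exactly one **goal leaf**. Let $P(v)$ be the probability of the prefix at node $v$, and define $\psi(v)$ so that $P(v)\psi(v)$ is the probability of the goal leaves at or below $v$.

A **group** $G$ is the set of nodes that a given prune would receive if no earlier prune had removed anything. Write $P(G)=\sum_{v\in G}P(v)$. A node $v\in G$ is **$H$-undervalued** if

$$\frac{P(v)\psi(v)}{Z(y)}>H\,\frac{P(v)}{P(G)}.$$

In words, its share of the answer exceeds its share of the group by a factor of more than $H$.

**Lemma 3.3 (Error of a stochastic beam).** *For any source, target and $H\ge1$, both algorithms are unbiased. If there are $J$ groups, then*

$$\mathbb E\,|\hat Z(y)-Z(y)|\le J\,Z(y)\sqrt{H/M}\;+\;2\!\!\sum_{v\ H\text{-undervalued}}\!\!P(v)\psi(v).$$

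*Proof.* See App. C.1. ∎

### 3.3 How Far the Future Can Promote a Prefix

Cut $X$ after position $n$. For $x\in\mathcal X^n$ and $z\in\mathcal X^{N-n}$, define

$$\Lambda_n(xz)=\frac{\Pr[X_{\le n}=x\mid X_{>n}=z]}{P(x)}=\frac{P(z\mid x)}{\Pr[X_{>n}=z]}.$$

This is the factor by which seeing the entire future raises the probability of the prefix. For a general source it can be exponential in $n$ on almost every sample.

**Theorem 3.4 (Polynomial tails).** *For every $(\gamma,\rho,C)$ there is $\lambda\in(0,1]$ such that every diffuse source with these parameters satisfies*

$$\mathbb E\bigl[\Lambda_n(X)^\lambda\bigr]\le 2n\qquad(1\le n\le N).$$

*Proof.* See App. B. ∎

A beam must survive all $N$ cuts, so we need a failure probability far below $1/N$ at a polynomial threshold. A bound on $\mathbb E\log\Lambda_n$ would not provide this.

The proof has two parts. An entropy inequality bounds the divergence of any distribution from the source by a sum of local discrepancies. For a tilted posterior, the discrepancy at position $i$ is the effect of editing that position on the later log-likelihood. Under the source, this effect is essentially a martingale with variance $\sum_{j>i}g(i,j)^2=O(1/i)$, and these variances sum to $O(\log n)$.

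### 3.4 Accuracy Guarantees

Let $D=NT|\mathsf S||\mathcal X|$.

**Theorem 3.5 (A polynomial beam suffices).** *Consider a diffuse source, in particular any transformer as in Lemma 3.2. Let $\kappa=30/\lambda$, with $\lambda$ from Theorem 3.4. If $0<\varepsilon\le1$ and $M\ge(D/\varepsilon)^\kappa$, then $\operatorname{err}(M)\le\varepsilon$ for*

1. *`state_beam`, on every functional transducer, and*
2. *`beam_swor`, on every deterministic transducer.*

*With a fixed-size draw, a run makes at most $2DM+1$ queries.*

*Proof.* See App. C.2. ∎

The remaining work is a number of arithmetic operations polynomial in $M$, $D$ and the size of the transducer. In particular, `state_beam` never determinizes the transducer. It only tracks the states reached by each retained prefix.

**Corollary 3.6.** *In the setting of Theorem 3.5, suppose that $f(X)$ always has at least $T$ symbols, and let $Y$ be the first $T$.*

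1. *(Surprisal.) For $0<\eta\le\frac12$, with probability at least $1-T\varepsilon/\eta$, all $T$ estimates $-\log\bigl(\hat Z(Y_{\le t})/\hat Z(Y_{<t})\bigr)$ are within $4\eta$ nats of the true surprisals.*
2. *(Posterior sampling.) Choose a contributing particle in proportion to its weight and complete it by sampling from the source. On average over $Y$, the result is within total variation $\varepsilon$ of the law of $X$ given $Y$.*
3. *(Arbitrary targets without global attention.) If (1) holds with $g$ omitted, then `state_beam` satisfies $\mathbb E|\hat Z(y)-Z(y)|\le 2D\,Z(y)\sqrt{e^{C/(1-\rho)^2}/M}$ for every $y$ and every $M$.*

*Proof.* See App. C.3. ∎

### 3.5 Choosing the Particle Count

The exponent $\kappa$ does not have to be known, because $\operatorname{err}(M)$ can be measured. Draw $X$ from the source and let $y$ be the first $T$ symbols of $f(X)$. Run the beam on $y$ twice, independently. The first run is ordinary and returns $\hat Z$. In the second, condition each draw on keeping the particle that leads to the goal leaf of $X$, and call the result $\hat Z^*$. With independent coin flips, this only means skipping that particle's coin. Set

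$$\Xi=\max\{0,\,1-\hat Z/\hat Z^*\}\in[0,1],$$

and set $\Xi=0$ if $f(X)$ has fewer than $T$ symbols.

**Proposition 3.7 (The error is observable).** *For every source and transducer,*

$$\mathbb E\,\Xi\le\operatorname{err}(M)\le2\,\mathbb E\,\Xi.$$

*Proof.* See App. C.4. ∎

For $M=2^k$ with $k=1,2,\dots$, estimate $\mathbb E\,\Xi$ within $\varepsilon/8$, with failure probability $\delta2^{-k}$. By Hoeffding's inequality, $O(\varepsilon^{-2}(k+\log(1/\delta)))$ samples suffice. Stop when the estimate is at most $\varepsilon/4$. With probability $1-\delta$, the selected $M$ has $\operatorname{err}(M)\le\varepsilon$, and the search ends no later than the first $M$ with $\operatorname{err}(M)\le\varepsilon/8$. This one procedure is thus correct for all sources and takes polynomial time on each diffuse source.

### 3.6 Relation to Prior Work

The estimator `beam_swor` and its unbiasedness are due to Snæbjarnarson et al. (2026b). Their genetic-code example, in which deterministic beam search needs exponential width, has a uniform and hence diffuse source. Geh et al. (2024) show that exact marginalization over tokenizations is hard for general autoregressive models.

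Golowich et al. (2026) bound the error of sequential Monte Carlo for language models under coverage assumptions on the intermediate distributions. Lemma 3.3 is a without-replacement counterpart, and its truncation follows Chatterjee and Diaconis (2018). Our contribution is to derive such a coverage condition from the architecture, for all transducers at once.

Keeping one sample per state and counting one canonical run per string comes from approximate counting for nondeterministic automata (Arenas et al., 2021; Meel and de Colnet, 2025). Sun and Meel (2026) extend it to hidden Markov sources and leave the removal of that surrogate open. Their guarantee holds for every constraint. Ours concerns the transformer itself, on average over targets.

Lemma 3.2 is a causal version of the sensitivity bound of Hahn (2020). The entropy inequality in App. B is related to that of Han (1978) and to approximate tensorization (Caputo et al., 2015), but requires no weak-interaction assumption. The passage from entropy to exponential moments is in the spirit of Bobkov and Götze (1999). Proposition 3.7 combines the conditional particle filter of Andrieu et al. (2010) with the use of simulated data in Grosse et al. (2015).

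## 4 Lower Bounds

Both lower bounds use one transducer with a single state. Source symbols are pairs $(h,y)\in\{0,1\}\times\{\pm1\}$, and $f$ erases $h$. This is lowercasing on a two-letter alphabet, and we take $T=N$.

For a positive function $c$, let $\mathcal C(c)$ be the class of sources whose conditionals are at least $1/8$ and in which changing one earlier symbol moves each log-probability at position $j$ by at most $c(j)/j$. If $c$ is bounded, these sources are diffuse with common parameters. Algorithms may query any prefixes adaptively and use unlimited computation. An estimate is **correct** if it is within a factor of two of $Z(y)$.

### 4.1 The Sensitivity Threshold

**Theorem 4.1 (The rate $1/j$ is sharp).** *Let $r\ge2$ be an integer, and suppose $c(j)\ge44r$ for all large $j$. Suppose that, for every source in $\mathcal C(c)$, an algorithm is correct with probability at least $3/4$ on a target drawn from the TLM. Then it makes $\Omega(N^{r/8})$ queries in the worst case, for $N$ divisible by $2r$.*

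*Consequently, for nondecreasing $c$, polynomially many queries suffice if and only if $c$ is bounded.*

*Proof.* See App. D.1. ∎

Even sensitivity $(\log\log j)/j$ therefore rules out a polynomial algorithm. The theorem also shows that the exponent in Theorem 3.5 must grow with $C$.

### 4.2 Arbitrary Targets

**Proposition 4.2.** *Let $c>0$ be constant. An algorithm that is correct with probability at least $3/4$ for every source in $\mathcal C(c)$ and every target makes $e^{\Omega(N)}$ queries in the worst case, for even $N$.*

*Proof.* See App. D.2. ∎

Both results concern query access to a sensitivity class. They do not exclude algorithms that exploit further structure in a transformer.

## 5 Conclusion

For every fixed softmax transformer and every functional transducer, a stochastically pruned beam of polynomial size estimates the probabilities of model-generated targets to small relative error. The $1/j$ sensitivity of attention lies exactly at the boundary of what permits such a guarantee, and the required beam size can be measured without ground truth. It remains open whether access to a transformer's weights gives a polynomial algorithm for every target.

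## References

- C. Andrieu, A. Doucet, and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. *JRSS B* 72.
- M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros (2021). #NFA admits an FPRAS. *JACM* 68.
- S. Bobkov and F. Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- P. Caputo, G. Menz, and P. Tetali (2015). Approximate tensorization of entropy at high temperature. *Ann. Fac. Sci. Toulouse* 24.
- S. Chatterjee and P. Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- P. Fearnhead and P. Clifford (2003). On-line inference for hidden Markov models via particle filters. *JRSS B* 65.
- R. Geh et al. (2024). Where is the signal in tokenization space? arXiv:2408.08541.
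- N. Golowich et al. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
- R. Grosse, Z. Ghahramani, and R. Adams (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.
- M. Hahn (2020). Theoretical limitations of self-attention in neural sequence models. *TACL* 8.
- T. S. Han (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* 36.
- K. Meel and A. de Colnet (2025). Towards practical FPRAS for #NFA: Exploiting the power of dependence. *PODS*.
- V. Snæbjarnarson, S. Kiegeland, T. Liu, R. Boumasmoud, R. Cotterell, and T. Vieira (2026a). Transducing language models. arXiv:2603.05193.
- V. Snæbjarnarson, S. Kiegeland, M. de Prada Corral, R. Cotterell, and T. Vieira (2026b). Stochastic estimation of transduced language models. arXiv:2608.27428.
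- A. Srinivasan (2001). Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- J. Sun and K. Meel (2026). Provably tractable NFA-constrained language generation via HMMs. arXiv:2609.40185.

## A Proof That Transformers Are Diffuse

Here $K$ denotes a constant that depends only on the network and may change between uses.

Attention outputs are convex combinations of values. By induction on layers, all activations are therefore bounded uniformly in the input and its length. The output logits are bounded, which gives $\gamma$. The dot-product scores are also bounded, so there is $\rho_0\in(0,1)$ such that every attention weight satisfies

$$\alpha_{jk}\le K(\rho_0^{\,j-k}+1/j).$$

Change the symbol at position $i$. Let $\Delta_j$ and $\Delta'_j$ be the norms of the changes at position $j$ before and after a layer. Both vanish for $j<i$. The score $s_{jk}$ changes by at most $K(\Delta_j+\Delta_k)$, and the value $v_k$ by at most $K\Delta_k$. The derivative of the head output $o_j$ with respect to $s_{jk}$ is $\alpha_{jk}(v_k-o_j)$. The bound on $\alpha_{jk}$ holds along the segment between the two score vectors, so

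$$\Delta_j'\le K\sum_{k=i}^j(\rho_0^{\,j-k}+1/j)\,\Delta_k.$$

Fix $\rho\in(\rho_0,1)$. The bound $\Delta_j\le K(\rho^{j-i}+g(i,j))$ holds at the embedding layer. It passes through each layer because

$$\sum_{k=i}^j\rho_0^{\,j-k}\rho^{\,k-i}\le K\rho^{\,j-i},\qquad \sum_{k=i}^j\rho_0^{\,j-k}g(i,k)\le g(i,j)\sum_{d\ge0}\rho_0^d(1+d)^{3/4},$$

$$\frac1j\sum_{k=i}^j\rho^{\,k-i}\le\frac Kj\le Kg(i,j),\qquad \frac1j\sum_{k=i}^jg(i,k)\le4g(i,j).$$

The log-probabilities at position $j$ are Lipschitz in the last activation at position $j-1$. This gives (1). ∎

## B Proof of the Tail Bound

In this appendix, constants depend only on $(\gamma,\rho,C)$. Note that $|\mathcal X|\le1/\gamma$. We write $\mathrm{TV}$ for total variation distance and use the fact that

$$\pi'\propto\pi e^{U}\quad\Longrightarrow\quad\mathrm{TV}(\pi,\pi')\le\max|U|.\tag{2}$$

It follows by differentiating the normalization of $\pi e^{sU}$ in $s\in[0,1]$.

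### B.1 Blocks and Separators

Let $R$ be an integer to be fixed below, and let $L=R^2+1$. The **block** at $i$ consists of positions $i,\dots,i+L-1$. The **separator** consists of the next

$$\ell_i=\lceil2\log(2i)/\log(1/\rho)\rceil$$

positions. Together they form the **window**, of length $m_i=L+\ell_i$. Put $\eta_i=Cm_i^2/i$, and choose $i_0$ so that $\eta_i\le\min\{\rho^R,(2i)^{-1/2}\}$ for all $i\ge i_0$.

**Lemma B.1.** *For a suitable constant $R$, there are $\omega_0,\omega_1,\ldots\ge0$ with $\sum_k\omega_k\le\frac12$ and the following property. Let $i\ge i_0$ have its window inside $[1,N]$. Fix $x_{<i}$ and $E\subseteq\mathcal X$, and put*

$$\varphi(s)=\Pr[X_i\in E\mid X_{<i}=x_{<i},\ \text{separator}=s].$$

*Then $\varphi$ varies by at most $\omega_k$ over window contents that share their first $k$ symbols.*

*Proof.* Let $K_0=C/(1-\rho)^2$ and $K_1=K_0+1$. Let $u,u'$ be extensions of $x_{<i}$ of equal length that share their last $d$ symbols. Let $s$ be a continuation ending inside the window. Sum (1) over all pairs of a changed position and a predicted position. Since $g\le1/i$ on these pairs,

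$$|\log P(s\mid u)-\log P(s\mid u')|\le\epsilon_d:=K_0\rho^d+\eta_i.\tag{3}$$

In particular, $\epsilon_0\le K_1$ and $\epsilon_R\le K_1\rho^R$.

*A bound for every $k$.* Continue $x_{<i}a$ and $x_{<i}a'$ to the end of the block in $R$ chunks of $R$ symbols, coupling each pair of chunks maximally. By (3), a pair agrees with conditional probability at least $e^{-K_1}$. After an agreeing pair, the next agrees with conditional probability at least $1-\epsilon_R$. The last pair therefore disagrees with probability at most

$$\theta=(1-e^{-K_1})^R+RK_1\rho^R.$$

Apply (3) to the separator, with $d=R$ when the last pair agrees and with $d=0$ otherwise. For every $s$,

$$\Pr[\text{separator}=s\mid x_{<i}a]\le(1+\zeta)\Pr[\text{separator}=s\mid x_{<i}a'],\qquad\zeta=e^{K_1\rho^R}-1+\theta e^{K_1}.$$

Bayes' rule gives $|\varphi(s)-p(E\mid x_{<i})|\le\zeta$. So $\varphi$ varies by at most $2\zeta$.

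*A bound for $k=L+d$.* If $d\ge\ell_i$, the variation is zero. Otherwise, condition first on the initial $d$ symbols of the separator. By (3), the log-likelihood of its remaining symbols varies with the block by at most $\epsilon_d$. By (2), $\varphi$ then varies by at most $2\epsilon_d$. Since $d<\ell_i$, we have $\eta_i\le(2i)^{-1/2}\le\rho^{d/4}$, and hence $\epsilon_d\le K_1\rho^{d/4}$.

Take $\omega_k=2\zeta$ for $k<L+R$ and $\omega_k=2K_1\rho^{(k-L)/4}$ otherwise. Since $\zeta$ decays exponentially in $R$, the sum $\sum_k\omega_k$ tends to zero as $R$ grows. ∎

Fix this $R$. Let $I$ be the set of $i\ge i_0$ whose window lies inside $[1,n]$. It contains all but $O(\log2n)$ of the positions in $[1,n]$.

### B.2 An Entropy Inequality

Let $\nu$ be any strictly positive distribution on $\mathcal X^n$, and let $P_n$ be the law of $X_{\le n}$. For $i\in I$ and $x\in\mathcal X^n$, consider two laws for the block at $i$:

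- its law under $\nu$, given all symbols of $x$ outside the block;
- its law $r_i(\cdot\mid x)$ under $P$, given only $x_{<i}$ and the separator.

Let $e_i(x)$ be their total variation distance.

**Lemma B.2.** *There is a constant $K_2$ such that*

$$\mathrm{KL}(\nu\,\|\,P_n)\le K_2\log(2n)+K_2\sum_{i\in I}\mathbb E_\nu e_i^2.$$

*Proof.* Let $d_j(x)=\mathrm{TV}\bigl(\nu(\cdot\mid x_{<j}),p(\cdot\mid x_{<j})\bigr)$ compare the two next-symbol laws. Put $\delta_j=(\mathbb E_\nu d_j^2)^{1/2}$, with $\delta_j=0$ for $j>n$. The chain rule, the bound $\mathrm{KL}\le\chi^2$, and $p\ge\gamma$ give

$$\mathrm{KL}(\nu\,\|\,P_n)\le\frac4\gamma\sum_j\delta_j^2.\tag{4}$$

Fix $i\in I$, $x_{<i}$ and $E$, and take $\varphi$ from Lemma B.1. By the definition of $e_i$,

$$\bigl|\nu(X_i\in E\mid x_{<i})-\mathbb E_\nu[\varphi\mid x_{<i}]\bigr|\le\mathbb E_\nu[e_i\mid x_{<i}].$$

Let $\varphi_j(x_{\le j})=\mathbb E_P[\varphi\mid x_{\le j}]$. Then $\varphi_{i-1}=p(E\mid x_{<i})$, and $\varphi_j=\varphi$ at the end of the window. For $j$ in the window, Lemma B.1 gives

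$$\bigl|\mathbb E_\nu[\varphi_j-\varphi_{j-1}\mid x_{<j}]\bigr|=\Bigl|\sum_a\bigl(\nu(a\mid x_{<j})-p(a\mid x_{<j})\bigr)\varphi_j(x_{<j}a)\Bigr|\le\omega_{j-i}\,d_j.$$

Summing over the window and maximizing over $E$ yields

$$d_i\le\mathbb E_\nu\Bigl[e_i+\sum_{0\le k<m_i}\omega_kd_{i+k}\Bigm|x_{<i}\Bigr].$$

Taking norms in $L^2(\nu)$ gives $\delta_i\le b_i+\sum_k\omega_k\delta_{i+k}$, where $b_i=(\mathbb E_\nu e_i^2)^{1/2}$. For $i\in[1,n]\setminus I$, the same inequality holds with $b_i=1$. Taking $\ell^2$ norms over $i$ gives $\|\delta\|_2\le\|b\|_2+\frac12\|\delta\|_2$. Substituting $\|\delta\|_2\le2\|b\|_2$ into (4) proves the claim. ∎

### B.3 The Effect of Editing a Block

For $w\in\mathcal X^N$, $i\in I$ and $b\in\mathcal X^L$, let $w^{i,b}$ be $w$ with its block at $i$ replaced by $b$. For $\lambda\in(0,1]$, let $\beta_j=1$ if $j\le n$ and $\beta_j=1+\lambda$ otherwise. Define

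$$\xi_j^{i,b}=\log\frac{p(w_j\mid w^{i,b}_{<j})}{p(w_j\mid w_{<j})},\qquad U^{i,b}=\sum_{j=i+m_i}^N\beta_j\xi_j^{i,b},\qquad\Gamma(w)=\sum_{i\in I}\sum_b\bigl(U^{i,b}\bigr)^2.$$

**Lemma B.3.** *There are constants $c_0,K_3>0$, independent of $\lambda$, such that $\mathbb E\,e^{c_0\Gamma(X)}\le K_3\sqrt n$.*

*Proof.* *Increments.* Let $k$ lie in the block, let $j\ge i+m_i$, and put $d=j-k$. Then $d>\ell_i$, so $\rho^{d/2}\le1/i$. Also $j\le i(1+L+d)$. Hence

$$\rho^d\le\rho^{d/2}(1+L+d)/j=O(g(i,j)).$$

Since $g(k,j)\le g(i,j)$, summing (1) over the block gives $|\xi_j^{i,b}|\le a\,g(i,j)$ for a constant $a$.

*Drift.* Under $P$, we have $\mathbb E[e^{\xi_j^{i,b}}\mid X_{<j}]=1$. By Jensen's inequality and Hoeffding's lemma, the conditional mean of $\xi_j^{i,b}$ lies in $[-a^2g(i,j)^2/2,\,0]$. Thus $U^{i,b}$ is a sum of martingale differences plus a drift of size at most

$$\sum_{j>i}a^2g(i,j)^2\le2a^2/i.$$

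The squared drifts sum to $O(1)$ over all $i$ and $b$.

*Scales.* For $s\ge0$, let $V_s^{i,b}$ be the sum of the martingale differences with $2^s\le j<2^{s+1}$. It vanishes unless $i<2^{s+1}$. By Hoeffding's lemma, conditionally on $X_{<2^s}$ it is sub-Gaussian with variance proxy

$$\sigma_{i,s}^2=4a^2i^{-1/2}2^{-s/2}.$$

Averaging its moment generating function over a Gaussian argument gives

$$\mathbb E\Bigl[\exp\bigl((V_s^{i,b})^2/(4\sigma_{i,s}^2)\bigr)\Bigm|X_{<2^s}\Bigr]\le\sqrt2.\tag{5}$$

Put $u_{i,s}=(i/2^s)^{1/4}$. The sum of $u_{i,s}$ over those $s$ with $2^{s+1}>i$ is less than $8$. By Cauchy–Schwarz,

$$\Gamma\le O(1)+16\sum_s\Gamma_s,\qquad\Gamma_s=\sum_{i\in I,\ i<2^{s+1}}\ \sum_b\frac{(V_s^{i,b})^2}{u_{i,s}}.$$

Each $\Gamma_s$ is a combination of the exponents in (5), with coefficients $4\sigma_{i,s}^2/u_{i,s}=16a^2i^{-3/4}2^{-s/4}$. These coefficients sum to at most $K\theta_s$, where

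$$K=128a^2|\mathcal X|^L,\qquad\theta_s=\min\{1,(n/2^s)^{1/4}\}.$$

Hölder's inequality gives $\mathbb E[e^{\Gamma_s/K}\mid X_{<2^s}]\le2^{\theta_s/2}$. Since $\Gamma_s$ is determined by $X_{<2^{s+1}}$, these bounds multiply across scales. Finally, $\sum_s\theta_s\le\log_2n+8$, so $\mathbb E\exp(\sum_s\Gamma_s/K)\le16\sqrt n$. Take $c_0=1/(16K)$. ∎

### B.4 Proof of Theorem 3.4

Fix a future $z$. Let $\mu$ be the law of $X_{\le n}$ given $X_{>n}=z$, and let $F(x)=\log\Lambda_n(xz)=\log(\mu(x)/P(x))$. Define

$$\nu(x)\propto\mu(x)e^{\lambda F(x)}\propto P(x)\,P(z\mid x)^{1+\lambda}.$$

Consider the factors of $\nu$ that depend on the block at $i\in I$. Those at positions inside the window are together proportional to $r_i(b\mid x)$. The later ones are together proportional to $e^{U^{i,b}(xz)}$. By (2), $e_i(x)\le\max_b|U^{i,b}(xz)|$, and so $\sum_{i\in I}e_i(x)^2\le\Gamma(xz)$. Lemma B.2 now gives

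$$\mathbb E_\nu F=\mathrm{KL}(\nu\|P_n)-\mathrm{KL}(\nu\|\mu)\le K_2\log(2n)+K_2\,\mathbb E_\nu\Gamma.$$

By the definition of $\nu$, followed by the Gibbs variational inequality,

$$\begin{aligned}\log\mathbb E_\mu e^{\lambda F}&=\lambda\,\mathbb E_\nu F-\mathrm{KL}(\nu\|\mu)\\&\le\lambda K_2\log(2n)+\mathbb E_\nu[\lambda K_2\Gamma]-\mathrm{KL}(\nu\|\mu)\\&\le\lambda K_2\log(2n)+\log\mathbb E_\mu e^{\lambda K_2\Gamma}.\end{aligned}$$

Exponentiate and average over $z$. If $\lambda K_2\le c_0$, then Lemma B.3 and Jensen's inequality give

$$\mathbb E\,\Lambda_n(X)^\lambda\le(2n)^{\lambda K_2}\,(K_3\sqrt n)^{\lambda K_2/c_0}.$$

For a small enough constant $\lambda$, this is at most $2n$ for every $n\ge1$. ∎

## C Proofs for the Estimators

### C.1 Proof of Lemma 3.3

Write $Z=Z(y)$. For a goal leaf $x$, let $W_x$ be the product of $1/\pi$ over the prunes along its path if the path survives them all, and zero otherwise. In both algorithms,

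$$\hat Z=\sum_{x\text{ goal leaf}}P(x)W_x.\tag{6}$$

Each prune multiplies a weight by a factor of conditional mean one. Hence $\mathbb EW_x=1$, which gives unbiasedness. For the same reason, the weight $w_v$ with which node $v$ enters its prune has mean $P(v)$, where $w_v=0$ if the node is absent.

Call a goal leaf good if its path contains no $H$-undervalued node. Define $Z^\circ$, $\hat Z^\circ$ and $\psi^\circ$ using only good leaves. The difference $\hat Z-\hat Z^\circ$ is nonnegative with mean $Z-Z^\circ$, so

$$\mathbb E|\hat Z-Z|\le\mathbb E|\hat Z^\circ-Z^\circ|+2(Z-Z^\circ).$$

Moreover, $Z-Z^\circ$ is at most the sum in the lemma.

Expose the prunes in order. The conditional expectation of $\hat Z^\circ$ is the sum of $w_v\psi^\circ(v)$ over the current particles. Every $v\in G$ satisfies $\psi^\circ(v)\le HZ/P(G)$, since $\psi^\circ$ vanishes at undervalued nodes. If the prune of $G$ is nontrivial, then $M=\sum_v\pi_v\le c\sum_vw_v$. The covariances are nonpositive, so the change at this prune has conditional mean zero and conditional variance at most

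$$\sum_{v:\,0<\pi_v<1}\frac{w_v^2\psi^\circ(v)^2}{\pi_v}\le\frac{HZ}{M\,P(G)}\Bigl(\sum_{v\in G}w_v\Bigr)\Bigl(\sum_{v\in G}w_v\psi^\circ(v)\Bigr).$$

The first sum on the right has mean $P(G)$. The second has mean at most $Z$, because no node of a group is an ancestor of another. Take square roots and apply Cauchy–Schwarz. The expected absolute change is at most $Z\sqrt{H/M}$, and summing over the $J$ groups finishes the proof. ∎

### C.2 Proof of Theorem 3.5

*Rectangles.* Fix a length $1\le n\le N$, a state $q$, and a word $u$ of length at most $T$. Let $A$ be the set of $x\in\mathcal X^n$ that reach $q$ and for which $o(x,q)$, truncated to $T$ symbols, equals $u$. For $y\in\mathcal Y^T$ extending $u$, let $B_y$ be the set of $z\in\mathcal X^{N-n}$ accepted from $q$ with an output $u'$ such that $y\preceq uu'$.

For fixed $(n,q)$, the sets $A$ are disjoint. For fixed $(n,q,u)$, the sets $B_y$ are disjoint. Regard $A$ and $B_y$ as events for $X_{\le n}$ and $X_{>n}$. Every concatenation $xz$ with $x\in A$ and $z\in B_y$ lies in the precover, so

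$$Z(y)\ge P(A)\,P(B_y\mid A).\tag{7}$$

We claim that, for $H\ge1$,

$$\sum_{n,q,u}\ \sum_y\ \sum_{x\in A}P(x)P(B_y\mid x)\,\mathbf 1\{P(B_y\mid x)>H\,P(B_y\mid A)\}\le3D^2H^{-\lambda/2}.\tag{8}$$

Fix $(n,q)$. If the indicator is one, then either $P(B_y\mid x)>\sqrt H\,P(B_y)$ or $P(B_y\mid A)<P(B_y)/\sqrt H$. Terms of the first kind sum to at most

$$H^{-\lambda/2}\sum_u\sum_{x\in A}P(x)\sum_y\frac{P(B_y\mid x)^{1+\lambda}}{P(B_y)^\lambda}\le H^{-\lambda/2}\,\mathbb E\Lambda_n^\lambda\le2nH^{-\lambda/2}.$$

The first inequality splits each $B_y$ into single strings, using the subadditivity of $(a,b)\mapsto a^{1+\lambda}/b^\lambda$. The second is Theorem 3.4. Terms of the second kind sum to at most

$$H^{-1/2}\sum_uP(A)\sum_yP(B_y)\le H^{-1/2}.$$

Summing over $(n,q)$ proves (8).

*The state beam.* Its groups are indexed by $(n,q,u)$ with $u\preceq y$, so $J\le N|\mathsf S|(T+1)\le2D$. A node $v=(x,q)$ in such a group has $P(G)=P(A)$ and $\psi(v)\le P(B_y\mid x)$. If it is $H^2$-undervalued, then (7) gives $P(B_y\mid x)>H\,P(B_y\mid A)$. The undervalued mass, summed over all targets, is therefore bounded by (8).

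*The original beam.* Let the transducer be deterministic. A group consists of the children created in one iteration of one call $t$, so $J\le TN\le2D$. They are cylinders for $y_{<t}$ and none is a prefix of another. Hence $P(G)\le Z(y_{<t})$.

A node $x$ lies in exactly one set $A$, and $\psi(x)=P(B_y\mid x)$. If $x$ is $H^2$-undervalued, then (7) implies

$$P(B_y\mid x)>H\,P(B_y\mid A)\qquad\text{or}\qquad P(A)<Z(y_{<t})/H.$$

The first case is covered by (8).

For the second, fix $t$ and $y_{<t}$. The parent of $x$ is live for $y_{\le t}$ but is not a cylinder for it. Its output is therefore a prefix of $y_{<t}$. So $A$ is determined by $|x|$, the length of that output, and the last arc taken. This leaves at most $D$ possible sets $A$. Summing $P(x)P(B_y\mid x)$ over $x\in A$ and all $y$ gives at most $P(A)$. These nodes thus contribute at most $D\,Z(y_{<t})/H$. Summing over $y_{<t}$ and $t$ gives at most $D^2/H$.

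*Choice of parameters.* Apply Lemma 3.3 with $H^2$ in place of $H$, and use $\sum_yZ(y)\le1$. For both algorithms,

$$\operatorname{err}(M)\le\frac{2DH}{\sqrt M}+8D^2H^{-\lambda/2}.$$

Take $H=(16D^2/\varepsilon)^{2/\lambda}$. Each term is at most $\varepsilon/2$ once $M\ge(4DH/\varepsilon)^2$. Since $D\ge2$, this threshold is at most $(D/\varepsilon)^{6+24/\lambda}\le(D/\varepsilon)^{30/\lambda}$. Only the empty prefix and the survivors of prunes are queried, which gives at most $JM+1$ queries. ∎

### C.3 Proof of Corollary 3.6

*Surprisal.* Theorem 3.5 applies at each length $t\le T$, and the empty target has probability one. By Markov's inequality and a union bound, all $T$ relative errors are at most $\eta$ with probability at least $1-T\varepsilon/\eta$. Each logarithm is then off by at most $2\eta$.

*Posterior sampling.* For a set $E$ of goal leaves, let $\hat Z_E$ be the sum (6) restricted to $E$. The sampler lands in $E$ with probability $\mathbb E[\hat Z_E/\hat Z]$. When $\hat Z=0$ it may return anything, and we read the ratio as the resulting probability of $E$. The posterior probability is $\mathbb E[\hat Z_E]/Z$. Their difference has absolute value

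$$\Bigl|\mathbb E\Bigl[\frac{\hat Z_E}{\hat Z}\Bigl(1-\frac{\hat Z}{Z}\Bigr)\Bigr]\Bigr|\le\mathbb E\,|1-\hat Z/Z|.$$

Maximize over $E$ and average over $Y$.

*Arbitrary targets.* Summing (1) without $g$ gives $P(z\mid x)\le e^{C/(1-\rho)^2}P(z\mid x')$ for all prefixes $x,x'$ of equal length. By (7), no node is $H$-undervalued for $H=e^{C/(1-\rho)^2}$. Apply Lemma 3.3. ∎

### C.4 Proof of Proposition 3.7

The run conditioned on the goal leaf $x$ has density $W_x$ with respect to an ordinary run. Given $y$, that leaf has probability $P(x)/Z$. By (6), the second run therefore has density $\hat Z/Z$ with respect to an ordinary run. If $\hat Z'$ is an independent ordinary estimate, then

$$\mathbb E[\Xi\mid y]=\frac{\mathbb E\max\{0,\hat Z'-\hat Z\}}{Z}=\frac{\mathbb E|\hat Z'-\hat Z|}{2Z}.$$

Jensen's inequality and the triangle inequality give

$$\mathbb E|\hat Z-Z|\le\mathbb E|\hat Z'-\hat Z|\le2\,\mathbb E|\hat Z-Z|.$$

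Multiply the first display by $Z(y)$ and sum over $y$. ∎

## D Proofs of the Lower Bounds

Write $N=2m$, and let $h\in\{0,1\}^m$ be the first $m$ erased bits. In both constructions, the first $m$ visible symbols and the last $m$ erased bits are independent and uniform.

### D.1 Proof of Theorem 4.1

Implied constants may depend on $r$ and $c$.

*The first half.* Split the first $m$ positions into $r$ classes by their residue modulo $r$. Each class has an independent bias, uniform on $[\frac12-\alpha,\frac12+\alpha]$ for a constant $\alpha\le\frac14$. Given the biases, the erased bits are independent. The conditional probability of a one is then the posterior mean of the relevant bias.

At position $j$, the class has $k=\lfloor(j-1)/r\rfloor$ earlier bits. Given all but one of them, let the bias have posterior mean $\mu$ and variance $\sigma^2$. Flipping the remaining bit moves the prediction by $\sigma^2/(\mu(1-\mu))$. It therefore moves each log-probability by at most $22\sigma^2$.

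We have $\sigma^2\le\alpha^2$. Also, a density $e^{-V}$ on an interval with $V''\ge b>0$ has variance at most $1/b$ (Brascamp and Lieb, 1976). Here $V''\ge k-1$, and $k-1\ge j/(2r)$ for $j\ge4r$. The sensitivity is thus at most $44r/j\le c(j)/j$ for large $j$. Choose $\alpha$ small enough to handle the finitely many other positions.

Let $\hat\theta\in[0,1]^r$ list the empirical frequencies of ones in the classes. Its coordinates are independent. By the beta integral, each takes any given value with probability at most $1/(2\alpha(m/r+1))$. Each therefore lies in a given interval of length $w\ge1/m$ with probability $O(w)$.

*The second half.* Partition $[0,1]^r$ into cubes of side $1/(2\lceil m^{1/8}\rceil)$. Let $\mathsf c(h)$ be the cube containing $\hat\theta$. Every cube has probability $O(m^{-r/8})$. Call a cube **active** if it lies in the half where the first coordinate is at least $\frac12$. By symmetry, $\mathsf c(h)$ is active with probability $\frac12+o(1)$.

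For an active cube, let $a(h)$ be the smaller of $m^{-1/4}$ and the distance from $\hat\theta$ to the nearest grid hyperplane. Otherwise let $a(h)=0$. Draw a table of independent uniform signs $\tau_{\mathsf c,j}$, indexed by cubes and by positions $j>m$. The source associated with $\tau$ emits the visible symbol $y_j$ with probability

$$\tfrac12\bigl(1+a(h)\,\tau_{\mathsf c(h),j}\,y_j\bigr).$$

Flipping one bit of $h$ moves one coordinate of $\hat\theta$ by $r/m$. If the cube is unchanged, $a$ moves by at most $r/m$. If the cube changes, the two values of $a$ sum to at most $r/m$. For large $m$, the sensitivity is therefore at most $2r/m\le4r/j$, and the source belongs to $\mathcal C(c)$ for every $\tau$.

*A correct estimate reveals whether the cube is active.* Draw $\tau$, then draw $h$ and the target $Y$ from its source. If $\mathsf c(h)$ is inactive, $Y$ is uniform and independent of $\tau$. Markov's inequality gives $2^NZ(Y)\le m$ with probability at least $1-1/m$.

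Suppose that $\mathsf c(h)$ is active. Then $a(h)=m^{-1/4}$ except with probability $O(m^{1/8}m^{-1/4})$. Since $\hat\theta$ takes at most $m^r$ values, its realized value has probability at least $m^{-r-1}$, except with probability $O(1/m)$. In that case,

$$2^NZ(Y)\ge m^{-r-1}\prod_{j>m}\bigl(1+a(h)\tau_{\mathsf c(h),j}Y_j\bigr).$$

The logarithm of the product is a sum of $m$ conditionally independent terms. By Pinsker's inequality its mean is at least $\sqrt m/2$, and its variance is $O(\sqrt m)$. So $2^NZ(Y)>4m$ with probability $1-o(1)$.

Declare the cube active when the estimate exceeds $2m\,2^{-N}$. For the algorithm in the theorem, this test is right with probability at least $\frac34-o(1)$.

*Few queries do not reveal it.* Form $\tau'$ by resampling the row of $\tau$ at $\mathsf c(h)$. Given $h$, averaging over the original row makes $Y$ uniform. Hence $(Y,\tau')$ is uniform and independent of $h$.

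Run the algorithm on $Y$ with the source of $\tau'$, and let $Q$ bound its number of queries. This run is independent of $h$. Its test is therefore right with probability at most $\frac12+o(1)$. It queries a prefix whose first $m$ erased bits fall in the cube $\mathsf c(h)$ with probability $O(Qm^{-r/8})$. Unless it does so, it coincides with the run on $\tau$ that uses the same random choices. Therefore

$$\tfrac34-o(1)\le\tfrac12+o(1)+O(Qm^{-r/8}),$$

which gives $Q=\Omega(m^{r/8})$.

If $c$ is nondecreasing and unbounded, this applies to every $r$. If $c$ is bounded, Theorem 3.5 with $\varepsilon=1/8$ and Markov's inequality give a polynomial algorithm. ∎

### D.2 Proof of Proposition 4.2

Let $\alpha=\min(c,1)/4$ and $\theta=\alpha/64$. For $s\in\{0,1\}^m$, let $\mathrm{ag}(h,s)$ be the fraction of positions at which $h$ and $s$ agree. Define

$$\phi_s(h)=\alpha\max\{0,\ \mathrm{ag}(h,s)-\tfrac12-\theta\}.$$

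In the source $p_s$, the bits $h$ are uniform, and each of the last $m$ visible symbols is $+1$ with probability $(1+\phi_s(h))/2$. Its sensitivity is at most $2\alpha/m\le c/j$, so $p_s\in\mathcal C(c)$. The uniform source also belongs to the class.

Take the target whose symbols are all $+1$. The standard binomial lower bound gives $\Pr[\mathrm{ag}(h,s)\ge\frac12+2\theta]\ge e^{-16\theta^2m-O(\log m)}$. The ratio of the target's probabilities under $p_s$ and under the uniform source is thus

$$\mathbb E_h(1+\phi_s(h))^m\ge e^{-16\theta^2m-O(\log m)}(1+\alpha\theta)^m\ge e^{\alpha\theta m/4-O(\log m)}.$$

For large $m$ this exceeds four, so no answer is correct for both sources. Two runs with the same random choices must therefore differ with probability at least $\frac12$.

Choose $s$ uniformly and follow the run on the uniform source. A query distinguishes the sources only if its first $m$ erased bits satisfy $\mathrm{ag}(h,s)>\frac12+\theta$. By Hoeffding's inequality, this has probability at most $e^{-2\theta^2m}$. The algorithm therefore needs at least $\frac12e^{2\theta^2m}$ queries. ∎
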